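# A Short Proof of Hardness for Rectilinear Quadratic Assignment Test Instances with Known Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (1999) described a generator that builds instances of the rectilinear quadratic assignment problem (QAP) with known optimal solution by placing $n$ objects on an $n_x\times n_y$ grid and adding up $t$ signed triangles. He proved that, for polynomially bounded parameters with $n_x\geqslant n/5$, $n_y\geqslant n/9$ and $t\geqslant 2n$, no polynomial-time algorithm finds an optimal solution for all its outputs, unless P = NP. We give a short proof of this theorem. It takes five copies of Opatrny's encoding of set splitting by betweenness conditions and applies the pigeonhole principle. With more copies, the same argument gives hardness for polynomially bounded parameters whenever $n_xn_y\geqslant n$ and $t\geqslant n$.

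**Key words:** Quadratic assignment, Test instances, Set splitting, Betweenness, NP-hardness

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of objects, $W=(w_{ij})$ a matrix specifying a *flow* $w_{ij}$ for each pair $i<j$, and $S$ a set of $n$ points on the plane. The *rectilinear quadratic assignment problem* asks for a bijection $p:N\to S$, called an *assignment*, of minimum cost

$$f(p)=\sum_{i<j}w_{ij}\,d(p(i),p(j)), \tag{1}$$

where $d((x,y),(x',y'))=|x-x'|+|y-y'|$.

Heuristics for the QAP are conveniently tested on instances whose optimum is known in advance. Generators of such instances were given by Palubeckis (1988) and by Li and Pardalos (1992). Cyganski, Vaz and Virball (1994) showed that linear programming recovers the optimal *value* of the instances of Palubeckis. Finding an optimal *assignment* is a different matter. The main theorem of Palubeckis (1999, Theorem 2) states that the outputs of his triangle-based algorithm GENERATE form a hard set in the sense of Sanchis (1990), provided that the grid and the number of triangles are large enough. A generator using larger graphs, again with a hard output set, appears in Palubeckis (2000).

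The 1999 proof, the only proof of this theorem known to us, starts from a regular version of 3-dimensional matching, whose NP-completeness is established first. It builds chains of signed four-vertex graphs and controls them through a characterization of their zero-cost placements. The point set encodes the matching instance and is defined by cases, according to the relative sizes of the two problems and to divisibility properties of $n$. Finally, the chains are decomposed into triangles.

In this paper we prove the same theorem without any of these steps. Our point set is just five rows of the grid, and we work with triangles throughout. Each triangle expresses the condition that one object lies between two others. For objects on a line, Opatrny (1979) encoded set splitting by such conditions, using a pivot whose two sides represent the two colours (see also Chor and Sudan, 1998). We borrow his gadget and verify it in full. On the plane there is one new obstacle: an object in the column of the pivot is neither to its left nor to its right. We therefore take five copies of the gadget with a common pivot. Since a column has at most five points, some copy avoids the column of the pivot altogether. The only result used without proof is the NP-completeness of set splitting.

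Section 2 fixes the terminology. Section 3 recalls the generator and proves the theorem (Theorem 1). It then adapts the proof to grids of any shape and to a generator using larger graphs; these two additions are not needed for Theorem 1. Section 4 contains concluding remarks.

## 2. Definitions and preliminaries

We write $Q(n_x,n_y)=\{1,\dots,n_x\}\times\{1,\dots,n_y\}$ for the grid with $n_x$ columns and $n_y$ rows. For $S\subseteq Q(n_x,n_y)$, let $D(S)$ be the matrix of distances between the points of $S$ listed row by row. A QAP instance is presented as a pair $(W,D(S))$, with $W$ zero on and below the diagonal. The following notion is due to Sanchis (1990).

DEFINITION 1. A set of QAP instances is *hard* if the existence of a polynomial-time algorithm returning an optimal assignment for each of its members implies P = NP.

A *triplet* $(i,j;k)$ consists of three distinct objects. Its *positive pairs* are $\{i,k\}$ and $\{j,k\}$, and its *negative pair* is $\{i,j\}$. Its *excess* under an assignment $p$ is

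$$\Delta_p(i,j;k)=d(p(i),p(k))+d(p(k),p(j))-d(p(i),p(j)).$$

DEFINITION 2. A list of triplets, possibly with repetitions, is *consistent* if no pair is positive in one triplet and negative in another. An assignment *satisfies* the list if every triplet in it has zero excess.

LEMMA 1. *The excess $\Delta_p(i,j;k)$ is nonnegative. It is zero if and only if each coordinate of $p(k)$ lies in the closed interval between the corresponding coordinates of $p(i)$ and $p(j)$.*

*Proof.* For real numbers, $|x-z|+|z-x'|\geqslant|x-x'|$, with equality exactly when $z$ lies in the closed interval between $x$ and $x'$. Apply this to both coordinates and add. □

## 3. Hardness of the generated instances

We begin by restating the generator of Palubeckis (1999). Its input consists of positive integers $n,n_x,n_y,t,w$ with $n\leqslant n_xn_y$.

**Algorithm GENERATE**

1. Pick an $n$-point set $S\subseteq Q(n_x,n_y)$ and an assignment $p_0:N\to S$. Let all flows be zero.
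2. Do the following $t$ times. Pick a triplet of zero excess under $p_0$ whose positive pairs currently have nonnegative flows and whose negative pair has a nonpositive flow; it may have been picked before. Pick an integer $\alpha\in[1,w]$, add it to the flows of the positive pairs, and subtract it from the flow of the negative pair.
3. Form the matrix $D(S)$.
4. Subtract the smallest flow from all the flows and output $(W,D(S))$.

Let $I(n,n_x,n_y,t,w)$ be the set of possible outputs. In statements about hardness, the other parameters are functions of $n$, and the union over $n$ is meant.

For a list $L$ of triplets, let $W(L)$ be the matrix obtained from zero by making the update of Step 2 with $\alpha=1$ for each member of $L$, without any tests, and then applying Step 4. Both $W(L)$ and $D(S)$ can be computed without knowing $p_0$. The next statement is the principle on which the generator rests (compare Palubeckis, 1999, Proposition 1).

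PROPOSITION 1. *Let $L$ be a consistent list of $t$ triplets and $S$ an $n$-point subset of $Q(n_x,n_y)$. Suppose that some assignment $p_0:N\to S$ satisfies $L$. Then $(W(L),D(S))\in I(n,n_x,n_y,t,w)$ for every $w\geqslant1$, and every optimal assignment for this instance satisfies $L$.*

*Proof.* Run GENERATE with $p_0$, the triplets of $L$, and $\alpha=1$. The sign tests succeed because $L$ is consistent, so the instance belongs to $I$. If $\lambda$ is the constant added to the flows in Step 4, then for every assignment $p$,

$$f(p)=\lambda\sum_{\{s,s'\}\subseteq S}d(s,s')+\sum_{(i,j;k)\in L}\Delta_p(i,j;k). \tag{2}$$

The first sum does not depend on $p$. The terms of the second are nonnegative and all vanish at $p_0$. Hence they all vanish at every optimum. □

We reduce from the following NP-complete problem (Lovász, 1973; Garey and Johnson, 1979, problem SP4).

**Set Splitting**

*Instance.* A finite set $V$ and a nonempty family $E$ of three-element subsets of $V$.

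*Question.* Is there a *splitting*, that is, a colouring of $V$ in red and blue under which every member of $E$ contains both colours?

(Some formulations also allow two-element sets. Such a set $\{a,b\}$ can be replaced by $\{a,b,x\}$, $\{a,b,y\}$, $\{a,b,z\}$, $\{x,y,z\}$, where $x,y,z$ are new.)

Fix an instance and put $m=|V|+|E|$. For each $e\in E$, name its elements $a_e,b_e,c_e$ in any order. Given $q\geqslant1$, take $qm+1$ objects: a *pivot* $o$, and copies $z^1,\dots,z^q$ of each $z\in V\cup E$. Any further objects of $N$ are called *idle*. Let $L_q$ be the list of the $2q|E|$ triplets

$$(a_e^r,\,b_e^r;\,e^r),\qquad (e^r,\,c_e^r;\,o),\qquad e\in E,\quad r=1,\dots,q. \tag{3}$$

For $q=1$ this is Opatrny's gadget.

PROPOSITION 2.

(a) *The list $L_q$ is consistent.*

(b) *If $L_q$ is satisfied by an assignment with at most $q$ objects in each column, then a splitting exists.*

(c) *If a splitting exists, then $V\cup E\cup\{o\}$ can be arranged in a sequence in which, for every $e\in E$, the element $e$ lies between $a_e$ and $b_e$, and $o$ lies between $e$ and $c_e$.*

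*Proof.* (a) The negative pairs have the form $\{a_e^r,b_e^r\}$ or $\{c_e^r,e^r\}$. A positive pair either contains $o$ or has the form $\{a_e^r,e^r\}$ or $\{b_e^r,e^r\}$. No pair is of both kinds.

(b) The column of $o$ holds at most $q-1$ other objects, so for some $r$ it holds no object with superscript $r$. Colour $v\in V$ red if $v^r$ is to the left of this column, and blue if it is to the right. Suppose that $a_e,b_e,c_e$ get the same colour. By Lemma 1, the first triplet in (3) puts $e^r$ strictly on the same side of the column as $a_e^r,b_e^r,c_e^r$. The second triplet then puts $o$ strictly on that side of its own column, which is absurd.

(c) Write down the red elements of $V$, then $o$, then the blue elements. Insert the members $e$ of $E$ one at a time, as follows. One of $a_e,b_e$ differs in colour from $c_e$; by symmetry, let it be $a_e$. Insert $e$ immediately next to $a_e$, on the side facing $b_e$. Then $e$ is between $a_e$ and $b_e$. It is also on the same side of $o$ as $a_e$, so $o$ is between $e$ and $c_e$. Later insertions preserve these relations. □

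We can now prove the main theorem of Palubeckis (1999).

THEOREM 1. *Let the integers $n_x\geqslant n/5$, $n_y\geqslant n/9$, $t\geqslant2n$ and $w\geqslant1$ be polynomially bounded in $n$. Then the set $I(n,n_x,n_y,t,w)$ is hard.*

*Proof.* Given $(V,E)$, take any $n>25m$ polynomial in $m$, say $n=25m+1$. Let $S$ consist of the first $n$ points of $Q(\lceil n/5\rceil,5)$, taken row by row. Since $m\geqslant4$, we have $n_y\geqslant5$, and so $S\subseteq Q(n_x,n_y)$. Each column of $S$ has at most five points, and the first row has at least $5m+1$. The list $L_5$ has $10|E|\leqslant t$ triplets. Repeat one of them to obtain a list $L$ of length $t$, which is consistent by Proposition 2(a).

Suppose that a polynomial-time algorithm solves every member of $I$. Run it, within its time bound, on $(W(L),D(S))$, and answer 'yes' exactly when it returns an assignment satisfying $L$.

By Proposition 2(b), the answer 'yes' is always correct. Conversely, suppose that a splitting exists. In the sequence of Proposition 2(c), replace each $z\neq o$ by $z^1,\dots,z^5$. Put these $5m+1$ objects in this order along the first row, and put the idle objects on the remaining points. By Lemma 1, this assignment satisfies $L$. By Proposition 1, the instance belongs to $I$, and the optimal assignment returned by the algorithm satisfies $L$. So the answer is 'yes'.

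Thus Set Splitting is decided in polynomial time, and P = NP. □

REMARK 1. The parameters need not be efficiently computable from $n$. The construction uses only $t$, and one can try every value from $2n$ up to the polynomial bound, since the answer 'yes' is correct for each of them.

Palubeckis (1999, Theorem 3) also showed that for every $\varepsilon>0$ some grids with fewer than $(1+\varepsilon)n$ points give a hard set. Laying out the copies along staircases instead of a single row, we obtain hardness for all grids on which the generator can run, including those with exactly $n$ points.

THEOREM 2. *Let the positive integers $n_x,n_y,t,w$ be polynomially bounded in $n$, with $n_xn_y\geqslant n$ and $t\geqslant n$. Then the set $I(n,n_x,n_y,t,w)$ is hard.*

*Proof.* Take any $n\geqslant16(m+1)^2$ polynomial in $m$. Proposition 2(b) holds equally for rows, so we may assume that $n_x\geqslant n_y$, and hence $n_x\geqslant\sqrt n$. Put $q=\lceil n/n_x\rceil$. Then $q\leqslant n_y$ and $q\leqslant2\sqrt n$.

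Let $S$ consist of the first $n$ points of $Q(n_x,q)$, taken column by column. Each column of $S$ has at most $q$ points, and $S\supseteq Q(2m+2,q)$ because $(2m+2)q\leqslant n$. The same inequality shows that $L_q$ involves at most $n$ objects and has at most $n\leqslant t$ triplets. Extend it by repetition to a list $L$ of length $t$.

The proof of Theorem 1 now applies once we show that a splitting yields an assignment to $S$ satisfying $L$. Let $\rho(z)\in\{1,\dots,m+1\}$ be the position of $z$ in the sequence of Proposition 2(c). Let $\sigma(z)=-1$ if $z$ precedes $o$, and $\sigma(z)=1$ if $z$ follows $o$. Set

$$p_0(o)=\bigl(2\rho(o),\ \lceil q/2\rceil\bigr),\qquad p_0(z^r)=\bigl(2\rho(z)-(r\bmod 2),\ \lceil q/2\rceil+\sigma(z)\lfloor (r-1)/2\rfloor\bigr).$$

These points lie in $Q(2m+2,q)$. They are distinct, since the first coordinate determines $z$ and the parity of $r$, and the second then determines $r$. For fixed $r$, both coordinates are nondecreasing along the sequence, the pivot included. By Lemma 1, all triplets (3) have zero excess. The idle objects fill the rest of $S$.

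As in Remark 1, one can try all $q\leqslant2\sqrt n$, both orientations of the grid and all admissible $t$, so no computability assumption is needed. □

The remaining hardness result of Palubeckis (1999, Theorem 4) follows in the same way. For odd $l$, let $H_l$ be the complete graph whose vertices are divided into classes of sizes $(l+1)/2$ and $(l-1)/2$, with weight $1$ between the classes and $-1$ within them. Between Steps 1 and 2, his extended generator adds to the flows $h_7$ copies of $H_7$ and then $h_5$ copies of $H_5$, each multiplied by an integer in $[1,w]$. Each copy must have zero cost under $p_0$, and none of its weights may be opposite in sign to the current flow. Repetitions are allowed. Let $I'$ denote the set of outputs.

THEOREM 3. *Under the assumptions of Theorem 1, the set $I'$ is hard for all polynomially bounded integers $h_7,h_5\geqslant0$.*

*Proof.* In the proof of Theorem 1 take $n=25m+40$, so that the first row also has room for seven idle objects $u_1,\dots,u_7$. Put $\varepsilon_i=(-1)^{i+1}$. For $l=7,5$, add $h_l$ times the copy of $H_l$ on $u_1,\dots,u_l$ in which $\{u_i,u_j\}$ has weight $-\varepsilon_i\varepsilon_j$. These copies agree in sign and share no pair with $L$, so the sign tests succeed.

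The cost of a copy is the sum, over all vertical and horizontal lines at half-integer coordinates, of the total weight of the pairs separated by the line. If the $\varepsilon_i$ on one side of a line sum to $s$, those on the other side sum to $1-s$, and this weight is $s(s-1)\geqslant0$. When $u_1,\dots,u_7$ stand in this order along a row, $s$ is always $0$ or $1$, and the cost is zero.

The new terms in (2) are therefore nonnegative and, if a splitting exists, can be made to vanish together with all the excesses. In that case the instance belongs to $I'$ and every optimal assignment satisfies $L$. The proof ends as before, with Remark 1 applied to $t$, $h_7$ and $h_5$. □

## 4. Conclusions

We have derived the hardness theorem of Palubeckis, for its full range of parameters, from the triangle inequality, Opatrny's gadget and the pigeonhole principle. The reduction uses unit weights $\alpha$ and a point set that depends on $n$ alone. A change of layout shows that the original lower bounds on the sides of the grid can be replaced by the necessary condition $n_xn_y\geqslant n$. Like the original theorem, these are worst-case results. They make no claim about the difficulty of an instance produced by random choices in the generator.
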